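\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\TI}{\mathbb{T}_{\mathcal{I}}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\BD}{\mathbf{D}}
\newcommand{\BE}{\mathbf{E}}
\newcommand{\BG}{\mathbf{G}}
\newcommand{\BH}{\mathbf{H}}
\newcommand{\BI}{\mathbf{I}}
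\newcommand{\BL}{\mathbf{L}}
\newcommand{\BW}{\mathbf{W}}
\newcommand{\BX}{\mathbf{X}}
\newcommand{\BY}{\mathbf{Y}}
\newcommand{\Bb}{\mathbf{b}}
\newcommand{\Bu}{\mathbf{u}}
\newcommand{\Bw}{\mathbf{w}}
\newcommand{\By}{\mathbf{y}}
\newcommand{\Bz}{\mathbf{z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skp}[1]{\langle #1\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sv}{sv}

\begin{document}

\title{Rank lower bounds for $\CH$-matrix approximations of inverse Maxwell FEM matrices: nodal and full-degree edge elements on structured meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study conforming, uniformly stable discretizations of the time-harmonic Maxwell equations at a fixed wave number, on quasi-uniform meshes that are structured in part of the domain. For several standard elements, approximating the inverse of the $N\times N$ stiffness matrix by an $\CH$-matrix to a small fixed relative accuracy requires a block rank that grows algebraically in $N$. For geometric clustering, this rank has the exact order $N^{2/3}$ for quadratic Lagrange elements on Kuhn meshes and for linear ones on criss-cross meshes. It is at least of order $N^{1/3}$ for N\'ed\'elec's second family of any fixed degree on cubes, and this exponent is optimal on uniformly meshed boxes. For the two Lagrange elements and the positive definite problem, a positive definite $\CH$-matrix preconditioner of rank $r$ reduces the condition number by at most a factor $O(r\log N)$.
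\end{abstract}

\section{Introduction}

Hierarchical matrices, or $\CH$-matrices, store a matrix blockwise in low-rank form and come with an approximate inversion algorithm, see \cite{Hac15}. The algorithm needs little more than the matrix and the location of the unknowns, which makes it attractive as a general purpose solver or preconditioner for finite element systems. Its cost is almost linear in the problem size $N$ if the inverse can be approximated with a block rank $r$ that is polylogarithmic in $N$.

Such approximations are known to exist for many problems. Bebendorf and Hackbusch \cite{BH03} derived them for scalar elliptic equations from separable expansions of the Green's function, and Bebendorf and Ostrowski \cite{BO09} treated the curl-curl operator. Faustmann, Melenk, and Praetorius \cite{FMP15} worked with discrete harmonic functions instead, which gives accuracies below the discretization error. Faustmann, Melenk, and Parvizi \cite{FMP22} extended this approach to the time-harmonic Maxwell equations. For lowest order N\'ed\'elec elements of the first kind on tetrahedra, and under a technical mesh assumption, they obtained the rate $\exp(-br^{1/4}/\ln r)$. Later work has improved the exponents. Ma \cite{Ma26} proved local approximation at the rate $\exp(-br^{1/3})$ in a framework that includes Maxwell's equations, and Ma and Zhang \cite{MZ25} covered first-kind elements of any order with rough coefficients. For scalar equations in three dimensions, the local rate $\exp(-br^{1/2})$ is now available, see \cite{HMP26} and the references there. The algebraic lower bounds of Engquist and Zhao \cite{EZ18} concern growing wave numbers, where the Green's function itself ceases to be separable.

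The present paper asks whether the theorem of \cite{FMP22} extends to other conforming elements. Its proof combines discrete stability, a discrete Caccioppoli inequality, and a local discrete Helmholtz decomposition. Only the last ingredient is tied to a particular element. For scalar elliptic problems, the element plays no role at fixed accuracy, because Galerkin solution operators converge in the $L^2$ operator norm. The Maxwell solution operator is not compact, so this reasoning does not apply.

We show that the theorem does not extend. Our examples have constant coefficients and a fixed wave number, are uniformly stable, and satisfy the Caccioppoli inequality. They are standard elements on quasi-uniform meshes, which need to be structured only in a fixed cube inside the domain. For geometric clustering, the results are as follows.
\begin{itemize}
\item A small fixed relative accuracy requires $r\gtrsim N^{2/3}$ for quadratic Lagrange elements on Kuhn meshes, linear Lagrange elements on criss-cross meshes, and full-degree elements of any fixed order on criss-cross prisms. A rank of this order already represents the inverse exactly (Theorem~\ref{th:rank}).
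\item For the same elements and the positive definite problem, the best condition number attainable with a positive definite $\CH$-matrix of rank $r\lesssim N^{2/3}$ is $N^{2/3}/r$, up to a logarithm. One-level additive Schwarz achieves this value (Theorem~\ref{th:precond}).
\item For N\'ed\'elec's second family \cite{Ned86} on cubes, $r\gtrsim N^{1/3}$ is necessary. On uniformly meshed boxes, this is sufficient up to logarithmic factors (Theorems~\ref{th:rank} and \ref{th:cubes}).
\end{itemize}

The cause is a conservation law. In each example, a certain elementwise derivative of a curl-free discrete field is constant along vertical lines. The mesh therefore contains many independent channels that carry grid-scale oscillations over a fixed distance, and each channel contributes a large singular value to an off-diagonal block of the inverse.

The closest earlier work concerns the eigenvalue problem. Spurious eigenvalues are well documented for Lagrange elements, in particular on planar criss-cross meshes \cite{BFGP99}, and for the second family on quadrilaterals and hexahedra \cite{CD03,CD07}. The tensor product diagonalization in Lemma~\ref{lem:helmholtz} is of the kind used in that literature. The relation between curl-free Lagrange fields and $C^1$ splines is also known, see \cite{BGGN}, and identities for derivatives in mesh directions were used by de Boor and H\"ollig \cite{dBH83} to limit the approximation order of smooth splines. We are not aware of earlier rank or preconditioning lower bounds for these discretizations. We make no claim about meshes without a structured part or about $\CH$-$LU$ factorizations.

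Section~\ref{sec:main} describes the discretizations and states the results. The conservation law is derived in Section~\ref{sec:conserved}. Section~\ref{sec:harmonic} contains the Caccioppoli inequality and the lower and upper bounds for single blocks. The main results are proved in Section~\ref{sec:proof}.

\medskip
We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the mesh size, the rank, and the cluster tree, and $a\sim b$ if also $b\lesssim a$. The $L^2(D\cap\Omega)$-norm is $\norm{\cdot}_D$, and $\norm{\BE}_{\curl,D}^2:=\norm{\BE}_D^2+\norm{\nabla\times\BE}_D^2$. The Euclidean and spectral norms are $\norm{\cdot}_2$, the conjugate transpose is marked by $^*$, and $\sv_1\ge\sv_2\ge\dots$ are the singular values.

\section{Main results}\label{sec:main}

\subsection{Model problem}

Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedron and $\kappa\in\C\setminus\{0\}$. We consider
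\[
\CL\BE:=\nabla\times\nabla\times\BE-\kappa\BE=\mathbf F\quad\text{in }\Omega,\qquad \mathbf n\times\BE=0\quad\text{on }\partial\Omega .
\]
The associated sesquilinear form on $\BH_0(\curl,\Omega)$ is
\[
a(\BE,\Psi):=\skp{\nabla\times\BE,\nabla\times\Psi}_\Omega-\kappa\skp{\BE,\Psi}_\Omega .
\]
Conducting media lead to $\operatorname{Im}\kappa>0$, and implicit time stepping leads to $\kappa<0$. Whenever $\kappa\notin[0,\infty)$, the segment from $1$ to $-\kappa$ misses the origin, so that
\begin{equation}\label{eq:coercive}
|a(\BE,\BE)|\gtrsim\norm{\BE}_{\curl,\Omega}^2 .
\end{equation}
In this case, every conforming Galerkin method is stable and quasi-optimal.

\subsection{Discretization by nodal and full-degree edge elements}

Let $\T_h$ be a mesh of $\Omega$ whose open elements satisfy $\diam T\sim h$ and $|T|\sim h^3$. Let $\BX_h\subset\BH_0(\curl,\Omega)$ be the complex span of a real basis $\Psi_i$, $i\in\CI:=\{1,\dots,N\}$. For $\Bu\in\C^N$ and $\tau\subset\CI$, put
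\[
\BE_\Bu:=\sum_{i\in\CI}u_i\Psi_i,\qquad \omega_i:=\operatorname{supp}\Psi_i,\qquad \omega_\tau:=\bigcup_{i\in\tau}\omega_i,\qquad \CI_T:=\{i: T\subset\omega_i\}.
\]
We fix a point $\xi_i\in\omega_i$ for each $i$.

\begin{assumption}[local basis]\label{as:basis}
Each $\omega_i$ is a union of closed elements with $\diam\omega_i\le C_\omega h$, where $C_\omega\ge1$. For all $T\in\T_h$ and $\Bu\in\C^N$, we have $1\le|\CI_T|\lesssim1$ and
\begin{equation}\label{eq:basis}
\norm{\BE_\Bu}_T^2\sim h\sum_{i\in\CI_T}|u_i|^2,\qquad \norm{\nabla\times\BE_\Bu}_T\lesssim h^{-1}\norm{\BE_\Bu}_T .
\end{equation}
\end{assumption}

The usual bases have these properties after multiplication by a common factor. The scaling is that of \cite{FMP22}, and our main results do not depend on it. The stiffness matrix is $\BA_{ij}:=a(\Psi_j,\Psi_i)$, and $\BG$ denotes the stiffness matrix for $\kappa=-1$. Thus $\BA=\BA^T$ and $\norm{\BG^{1/2}\Bu}_2=\norm{\BE_\Bu}_{\curl,\Omega}$.

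\begin{assumption}[stability]\label{as:stab}
The matrix $\BA$ is invertible with $\norm{\BG^{1/2}\BA^{-1}\BG^{1/2}}_2\lesssim1$.
\end{assumption}

By \eqref{eq:coercive}, this holds automatically for $\kappa\notin[0,\infty)$. For $\kappa>0$, see Remark~\ref{rem:real}. Both assumptions are in force throughout. They imply
\begin{equation}\label{eq:norms}
\norm{\BA}_2\lesssim h^{-1},\qquad \norm{\BA^{-1}}_2\lesssim h^{-1}.
\end{equation}

We use four $\Z^3$-periodic reference meshes $\widehat\T$ of $\R^3$. The \emph{cubic} mesh is cut out by the planes $x_i\in\Z$. The others arise from it by further cuts:
\begin{itemize}
\item the \emph{Kuhn} mesh by $x_i-x_j\in\Z$ for $i<j$ (six tetrahedra per cube);
\item the \emph{criss-cross} mesh by $x_i\pm x_j\in\Z$ for $i<j$ (24 tetrahedra per cube);
\item the \emph{prismatic} mesh by $x_1\pm x_2\in\Z$ (four prisms per cube).
\end{itemize}
Let $\mathcal P_p$ and $\mathcal Q_p$ be the polynomials of total and of coordinatewise degree at most $p$, where $p\ge1$ is fixed. The following table defines spaces $\widehat\BX$ of piecewise polynomial vector fields on $\R^3$ and assigns an exponent $s$ to each.
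\begin{center}
\begin{tabular}{clllc}
\hline
type & mesh & each component in & continuity & $s$\\
\hline
(a) & criss-cross & $\mathcal P_1$ & full & 2\\
(b) & Kuhn & $\mathcal P_2$ & full & 2\\
(c) & prismatic & $\mathcal P_p(x_1,x_2)\otimes\mathcal P_p(x_3)$ & full or tangential & 2\\
(d) & Kuhn & $\mathcal P_1$ & full & 1\\
(e) & cubic & $\mathcal Q_p$ & full or tangential & 1\\
\hline
\end{tabular}
\end{center}
We set $p=1$ for (a), (d) and $p=2$ for (b). Type (e) with tangential continuity is N\'ed\'elec's second family on cubes.

\begin{definition}[type of a discretization]\label{def:type}
Let $Q:=(-1,1)^3$ and suppose $\overline Q\subset\Omega$. The space $\BX_h$ is \emph{of type} (a), \dots, (e) if $\T_h$ and $h\widehat\T$ have the same elements meeting $Q$ and
\[
\{\BE|_Q:\BE\in\BX_h\}=\{\widehat\BE(\cdot/h)|_Q:\widehat\BE\in\widehat\BX\}
\]
for the corresponding $\widehat\T$ and $\widehat\BX$.
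\end{definition}

The choice of $Q$ is a normalization, since any other cube can be reached by moving $\Omega$ and rescaling $\Omega$ and $\kappa$. The simplest example is $\Omega=(-2,2)^3$ with $1/h\in\mathbb N$ and the same element everywhere. For each type, $N\sim h^{-3}$.

\subsection{Hierarchical matrices}

We use the standard format, with the conventions of \cite{FMP22}. Fix $\eta>0$.

\begin{definition}[admissibility]
A pair of nonempty sets $\tau,\sigma\subset\CI$ is \emph{admissible} if there are axis-parallel cubes $K_\tau\supset\omega_\tau$ and $K_\sigma\supset\omega_\sigma$ with
\[
\min\{\diam K_\tau,\diam K_\sigma\}\le\eta\dist(K_\tau,K_\sigma).
\]
\end{definition}

\begin{definition}[cluster tree and partition]
A \emph{cluster tree} $\TI$ has the root $\CI$ on level $0$. Each of its clusters is either a leaf with at most $n_{\rm leaf}$ indices or the disjoint union of two nonempty sons. The \emph{block cluster tree} has the root $\CI\times\CI$. A block $\tau\times\sigma$ is a leaf if it is admissible or if $\tau$ or $\sigma$ is a leaf. Otherwise, its sons are the four products of sons of $\tau$ and $\sigma$. The leaves form the \emph{partition} $P$. The \emph{sparsity constant} $C_{\rm sp}$ is the largest number of blocks of the block cluster tree that have the same row cluster or the same column cluster.
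\end{definition}

\begin{definition}[$\CH$-matrices]
The set $\CH(P,r)$ consists of all $\BB\in\C^{N\times N}$ with $\rank\BB|_{\tau\times\sigma}\le r$ for every admissible $\tau\times\sigma\in P$.
\end{definition}

A lower bound for arbitrary trees has to account for the size of the partition. We call $\TI$ \emph{geometric} if $\diam\omega_\tau\sim2^{-\ell/3}$ for all clusters $\tau$ on level $\ell$, and set
\[
C_P:=\begin{cases}C_{\rm sp}^2&\text{if $\TI$ is geometric},\\ C_{\rm sp}^2\,(1+\depth\TI)&\text{otherwise.}\end{cases}
\]
By \emph{geometric clustering} we mean geometric trees with bounded $C_{\rm sp}$ and $n_{\rm leaf}$, such as those obtained by repeated bisection of a box.

\subsection{Statement of the main results}

The constants below depend only on $\Omega$, $\kappa$, $\eta$, $p$, and the constants in the assumptions on the mesh, the basis, the stability, and, where applicable, the geometric tree.

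\begin{theorem}[approximation]\label{th:rank}
Let Assumptions~\ref{as:basis} and \ref{as:stab} hold, and let $\BX_h$ be of one of the types (a)--(e), with exponent $s$. There are $c_1,c_2,h_0,C>0$ such that the following holds for $h\le h_0$ and the partition $P$ of any cluster tree.
\begin{enumerate}[(i)]
\item If $r\ge n_{\rm leaf}$ and $C_P\,r\le c_1N^{s/3}$, then
\[
\norm{\BA^{-1}-\BB}_2\ge c_2\norm{\BA^{-1}}_2\qquad\text{for all }\BB\in\CH(P,r).
\]
\item If $r\ge CN^{2/3}$, then $\BA^{-1}\in\CH(P,r)$.
\end{enumerate}
\end{theorem}

A preconditioner need not be close to $\BA^{-1}$, so Theorem~\ref{th:rank} leaves room for good preconditioners of small rank. The next result excludes them. For Hermitian positive definite $\BA$ and $\BB$, let $\cond(\BB\BA)$ be the ratio of the largest to the smallest eigenvalue of $\BB\BA$.

\begin{theorem}[preconditioning]\label{th:precond}
In the setting of Theorem~\ref{th:rank}, let $\kappa<0$ and $r\ge n_{\rm leaf}$.
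\begin{enumerate}[(i)]
\item Every Hermitian positive definite $\BB\in\CH(P,r)$ satisfies
\[
\cond(\BB\BA)\gtrsim\frac{t}{\ln(2+t)},\qquad t:=\frac{N^{s/3}}{C_P\,r}.
\]
\item Some Hermitian positive definite $\BB\in\CH(P,r)$ satisfies $\cond(\BB\BA)\lesssim1+N^{2/3}/r$.
\end{enumerate}
\end{theorem}

For $s=2$ and geometric clustering, the two bounds differ only by the logarithm as long as $r\lesssim N^{2/3}$. For comparison, $\cond(\BA)\lesssim N^{2/3}$ by \eqref{eq:norms}. Our last theorem shows that the smaller exponent $1/3$ in Theorem~\ref{th:rank} is the correct one for N\'ed\'elec's second family.

\begin{theorem}[N\'ed\'elec's second family]\label{th:cubes}
Let $\Omega$ be an axis-parallel box meshed by cubes of side length $h$, and let $\BX_h$ consist of all fields in $\BH_0(\curl,\Omega)$ that are elementwise in $\mathcal Q_p^3$. Let Assumptions~\ref{as:basis} and \ref{as:stab} hold. There are $C,b>0$ such that, for every partition $P$ and every $r$, some $\BB\in\CH(P,r)$ satisfies
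\[
\norm{\BA^{-1}-\BB}_2\le C\,C_{\rm sp}(1+\depth\TI)\,e^{-b(rh)^{1/3}}\norm{\BA^{-1}}_2 .
\]
\end{theorem}

We do not determine the optimal rank for the fully continuous spaces with $s=1$.

\section{Conserved derivatives: reference mesh and scaled mesh}\label{sec:conserved}

Let $e_1,e_2,e_3$ be the unit vectors, call $e_3$ vertical, and put $e_0:=(1,1,1)$. We assign $p+1$ directions to each type:
\[
(v_0,\dots,v_p):=\begin{cases}(e_1,e_2)&\text{for (a)},\\ (e_1,e_2,e_0)&\text{for (b)},\\ (e_1,e_0)&\text{for (d)},\\ (e_1,\dots,e_1)&\text{for (c), (e)}.\end{cases}
\]
With elementwise derivatives $\partial_v:=v\cdot\nabla$, define for $\BE\in\widehat\BX$
\[
V(\BE):=\partial_{v_1}\cdots\partial_{v_p}(v_0\cdot\BE),\qquad \lambda(\BE):=V(\BE)(x^\star),\qquad x^\star:=\bigl(\tfrac3{10},\tfrac1{10},\tfrac2{10}\bigr).
\]
The point $x^\star$ lies on no mesh plane, so $\lambda$ is well defined.

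\begin{lemma}[conservation law]\label{lem:conserve}
Every $\BE\in\widehat\BX$ satisfies
\[
|\lambda(\BE)|\lesssim\norm{\BE}_{L^2((0,1)^3)},\qquad |\lambda(\BE(\cdot+e_3))-\lambda(\BE)|\lesssim\norm{\nabla\times\BE}_{L^2((0,1)^2\times(0,2))}.
\]
\end{lemma}

\begin{proof}
The restrictions of $\widehat\BX$ to bounded sets are finite-dimensional, which gives the first estimate. For the same reason, the second estimate follows if its left-hand side vanishes whenever $\nabla\times\BE=0$ on $(0,1)^2\times(0,2)$. We show that $V(\BE)$ is then constant on the segment from $x^\star$ to $x^\star+e_3$.

This segment meets no vertical mesh plane. It can meet the other planes only at the heights $0.3$, $0.7$, $0.9$, $1$, $1.1$, and at most one plane at each height. Hence it passes from one element to the next through the interior of a face.

\textbf{Case 1:} Types (a), (b), (d). Here $V(\BE)$ is elementwise constant. On each element, $\BE=\nabla\psi$ with a polynomial $\psi$, so $V(\BE)=\partial_{v_0}\cdots\partial_{v_p}\psi$. Therefore
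\begin{equation}\label{eq:symm}
V(\BE)=\Bigl(\prod_{i\ne k}\partial_{v_i}\Bigr)(v_k\cdot\BE)\qquad\text{for every }k\in\{0,\dots,p\}.
\end{equation}
Each non-vertical mesh plane is parallel to at least $p$ of the directions $v_i$. Indeed, in the criss-cross mesh it is parallel to $e_1$ or $e_2$. In the Kuhn mesh, the planes on which $x_3$, $x_1-x_3$, or $x_2-x_3$ is constant are parallel to $\{e_1,e_2\}$, $\{e_2,e_0\}$, or $\{e_1,e_0\}$, respectively. At a given face, we can thus choose $k$ such that all derivatives in \eqref{eq:symm} are tangential. Since $v_k\cdot\BE$ is continuous, $V(\BE)$ does not jump.

\textbf{Case 2:} Types (c), (e). Here $V(\BE)=\partial_1^pE_1$. Inside an element, $\partial_3V(\BE)=\partial_1^{p+1}E_3=0$. The faces crossed are horizontal, so $E_1$ and its tangential derivative $V(\BE)$ do not jump.
\end{proof}

The conservation law is useful because the conserved quantity can be nonzero for a curl-free field with narrow support.

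\begin{lemma}[a curl-free channel]\label{lem:wire}
There is a bounded field $\widehat\Bw\in\widehat\BX$ with $\nabla\times\widehat\Bw=0$ and $\lambda(\widehat\Bw)=1$ that depends only on $(x_1,\dots,x_s)$ and vanishes unless $(x_1,\dots,x_s)\in[-1,3]^s$.
\end{lemma}

\begin{proof}
We recall the following facts on box splines from \cite[Chap.~I]{dBHR93}. Let $\zeta_1,\dots,\zeta_q$ be a list of vectors from $\{(1,0),(0,1),(1,1),(1,-1)\}$ that contains $(1,0)$ and $(0,1)$, and let $q_0$ be the largest multiplicity in the list. The box spline is the density of $\sum_kt_k\zeta_k$ for $t$ uniformly distributed in $[0,1]^q$. It is a piecewise polynomial of degree at most $q-2$ on the mesh formed by the lines $\Z^2+\R\zeta_k$, and it belongs to $C^{q-q_0-2}$.

Let $\phi_2$ be the box spline with each of the four vectors taken once (the Zwart--Powell element). Let $\phi_3$ be the one with the vectors $(1,0),(1,0),(0,1),(0,1),(1,1)$. Both are $C^1$ and supported in $[-1,3]^2$. They are piecewise quadratic and piecewise cubic, respectively. Near $(\frac3{10},\frac1{10})$, the definition gives
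\[
\phi_2=\tfrac12x_1^2-\tfrac14(x_1-x_2)^2,\qquad \phi_3=\int_0^{x_2}(x_1-t)(x_2-t)\,dt=\tfrac16x_2^2(3x_1-x_2).
\]
Finally, let $\phi_1(x_1)$ be the $C^1$ quadratic B-spline with knots $0,1,2,3$, which equals $x_1^2/2$ on $(0,1)$. We choose a potential $\phi$ as follows.
\[
\begin{array}{l|cccc}
\text{type}&\text{(a)}&\text{(b)}&\text{(c)}&\text{(d), (e)}\\ \hline
\phi&\phi_2&\phi_3&x_1^{p-1}\phi_2&x_1^{p-1}\phi_1\\
\partial_{v_0}\cdots\partial_{v_p}\phi(x^\star)&1/2&1&(p+1)!/4&(p+1)!/2
\end{array}
\]
In each case, $\nabla\phi$ is continuous and of total degree at most $p$ on the elements of $\widehat\T$. Thus $\nabla\phi\in\widehat\BX$, and the last row lists $\lambda(\nabla\phi)$. Take $\widehat\Bw:=\nabla\phi/\lambda(\nabla\phi)$.
\end{proof}

To turn these fields into elements of $\BX_h$, we need a discrete cut-off. For $\chi:\R^3\to[0,1]$, put
\[
M_\chi\BE_\Bu:=\sum_{i\in\CI}\chi(\xi_i)u_i\Psi_i,\qquad \chi_T:=\max_{i\in\CI_T}\chi(\xi_i).
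\]

\begin{lemma}[discrete cut-off]\label{lem:cutoff}
If $\chi$ has Lipschitz constant $L$, then for $\BE\in\BX_h$, $T\in\T_h$, and $q\in\{1,2\}$,
\[
\norm{M_{\chi^q}\BE}_T\lesssim\chi_T^q\norm{\BE}_T,\qquad \norm{\nabla\times(M_{\chi^q}\BE-\chi_T^q\BE)}_T\lesssim L\chi_T^{q-1}\norm{\BE}_T .
\]
\end{lemma}

\begin{proof}
For $i\in\CI_T$, we have $\chi(\xi_i)^q\le\chi_T^q$ and $|\chi(\xi_i)^q-\chi_T^q|\lesssim Lh\chi_T^{q-1}$. Now apply \eqref{eq:basis}.
\end{proof}

For a space of type (a)--(e), we set
\[
n:=\Bigl\lfloor\frac1{16h}\Bigr\rfloor,\qquad m:=n^s,\qquad S_j:=\{jh<x_3<(j+1)h\},\qquad \Sigma_\theta:=\{|x_3|<\theta\}.
\]
For small $h$, we have $n\sim h^{-1}$ and $m\sim N^{s/3}$. The next lemma contains all that the lower bounds use about the type.

\begin{lemma}[$m$ independent channels]\label{lem:channels}
Let $\BX_h$ be of type (a)--(e) and $h$ sufficiently small. There are matrices $\Lambda_j\in\C^{m\times N}$, $|j|\le2n$, and $\BW\in\C^{N\times m}$ with the following properties.
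\begin{enumerate}[(i)]
\item The columns of $\Lambda_j$ vanish outside $\tau_j:=\{i:\omega_i\cap S_j\ne\emptyset\}$, and $\norm{\Lambda_j\Bu}_2^2\lesssim h^{-1}\norm{\BE_\Bu}_{S_j}^2$.
\item $\norm{(\Lambda_j-\Lambda_l)\BG^{-1/2}}_2\lesssim(|j-l|/n)^{1/2}$ and $\norm{\Lambda_j\BG^{-1/2}}_2\lesssim1$.
\item $\Lambda_j\BW=\BI$ for all $j$.
\item $\norm{\BG^{1/2}\BW}_2\lesssim1$, and $\norm{\BE_{\BW\By}}_{\curl,\Sigma_\theta}\lesssim\theta^{1/2}\norm{\By}_2$ uniformly in $\theta\ge h$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1:} (the matrices $\Lambda_j$) For $k\in\Z^3$ with $Q_k:=h(k+(0,1)^3)\subset Q$, let $\lambda_k(\BE):=\lambda(\BE(h(\cdot+k)))$. Scaling Lemma~\ref{lem:conserve} gives, for cells inside $Q$,
\begin{equation}\label{eq:scaled}
|\lambda_k(\BE)|^2\lesssim h^{-3}\norm{\BE}_{Q_k}^2,\qquad |\lambda_{k+e_3}(\BE)-\lambda_k(\BE)|^2\lesssim h^{-1}\norm{\nabla\times\BE}^2_{Q_k\cup Q_{k+e_3}}.
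\end{equation}
We index $\C^m$ by $\nu\in\{0,\dots,n-1\}^s$. Put $J_\nu:=\{4\nu\}$ if $s=2$, and $J_\nu:=\{4\nu\}\times\{0,\dots,n-1\}$ if $s=1$. These are disjoint subsets of $\Z^2$ with $n^{2-s}$ points each. Define
\[
(\Lambda_j\Bu)_\nu:=h\,n^{s/2-1}\sum_{k'\in J_\nu}\lambda_{(k',j)}(\BE_\Bu).
\]
All cells involved lie in $[-\frac14,\frac14]^3$. The Cauchy--Schwarz inequality and \eqref{eq:scaled} yield (i) and
\[
\norm{(\Lambda_{j+1}-\Lambda_j)\Bu}_2^2\lesssim h\norm{\nabla\times\BE_\Bu}^2_{S_j\cup S_{j+1}}.
\]
A telescoping sum and the Cauchy--Schwarz inequality give the first estimate in (ii). For given $\Bu$, there is an $l\in\{0,\dots,n-1\}$ with $\norm{\BE_\Bu}_{S_l}^2\le n^{-1}\norm{\BE_\Bu}_\Omega^2$. By (i), $\norm{\Lambda_l\Bu}_2\lesssim\norm{\BE_\Bu}_\Omega$, so the second estimate in (ii) follows from the first.

\textbf{Step 2:} (the matrix $\BW$) Extend $\nu$ by zeros to a vector in $\Z^3$. For $\By\in\C^m$, set
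\[
\Bw_\By(x):=h^{-1}n^{s/2-1}\sum_\nu y_\nu\,\widehat\Bw(x/h-4\nu).
\]
By Lemma~\ref{lem:wire}, this field is curl-free, and the supports of the summands have disjoint interiors. For $k'\in J_\nu$, only the summand with index $\nu$ contributes to $\lambda_{(k',j)}$. Hence
\begin{equation}\label{eq:wy}
\lambda_{(k',j)}(\Bw_\By)=h^{-1}n^{s/2-1}y_\nu,\qquad \norm{\Bw_\By}^2_{Q\cap\Sigma_\theta}\lesssim\theta\,(hn)^{s-2}\norm{\By}_2^2\sim\theta\norm{\By}_2^2 .
\end{equation}
Fix a Lipschitz function $\chi:\R^3\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^3$ and vanishes outside $[-\frac34,\frac34]^3$, and assume $C_\omega h<\frac14$. By Definition~\ref{def:type}, some $\BE\in\BX_h$ agrees with $\Bw_\By$ on $Q$. The field $M_\chi\BE$ depends only on $\BE|_Q$, so $\BE_{\BW\By}:=M_\chi\BE$ defines a matrix $\BW$.

This field equals $\Bw_\By$ on $[-\frac14,\frac14]^3$, and (iii) follows from \eqref{eq:wy}. It is supported on elements $T\subset Q$, on which Lemma~\ref{lem:cutoff} and $\nabla\times\Bw_\By=0$ give $\norm{\BE_{\BW\By}}_{\curl,T}\lesssim\norm{\Bw_\By}_T$. Summing over the elements that meet $\Sigma_\theta$ and using \eqref{eq:wy} proves the second estimate in (iv). The first is the case $\theta=1$.
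\end{proof}

\section{Lower and upper bounds for discrete $\CL$-harmonic functions}\label{sec:harmonic}

A field $\BE\in\BX_h$ is \emph{discrete $\CL$-harmonic} on an open set $D\subset\R^3$ if $a(\BE,\Psi)=0$ for all $\Psi\in\BX_h$ that vanish almost everywhere outside $D$. If $\Bb\in\C^N$ vanishes outside $\sigma$ and $D\cap\omega_\sigma=\emptyset$, then $\BE_{\BA^{-1}\Bb}$ is discrete $\CL$-harmonic on $D$. Indeed, by \eqref{eq:basis}, the coefficients of such a $\Psi$ vanish on $\sigma$.

\subsection{The Caccioppoli-type inequality}

The Caccioppoli inequality of \cite{FMP22} has a counterpart for every space with a local basis.

\begin{lemma}\label{lem:cacc}
Let $D'\subset D$ be open sets with $\dist(D',\R^3\setminus D)\ge\delta$, where $4C_\omega h\le\delta\le\diam\Omega$. If $\BE$ is discrete $\CL$-harmonic on $D$, then
\[
\norm{\BE}_{\curl,D'}\lesssim\delta^{-1}\norm{\BE}_D,
\]
with a constant independent of $D'$, $D$, and $\delta$.
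\end{lemma}

\begin{proof}
Let $\chi(x):=\min\{1,\max\{0,2-3\dist(x,D')/\delta\}\}$. Then $\chi_T=1$ if $T$ meets $D'$, and $\chi_T=0$ unless $T\subset D$. We may therefore test with $\Psi:=M_{\chi^2}\BE$. Lemma~\ref{lem:cutoff} gives
\begin{align*}
\sum_T\chi_T^2\norm{\nabla\times\BE}_T^2&=\sum_T\skp{\nabla\times\BE,\nabla\times(\chi_T^2\BE-\Psi)}_T+\kappa\skp{\BE,\Psi}_\Omega\\
&\lesssim\delta^{-1}\Bigl(\sum_T\chi_T^2\norm{\nabla\times\BE}_T^2\Bigr)^{1/2}\norm{\BE}_D+\norm{\BE}_D^2 .
\end{align*}
The claim follows from Young's inequality and $\delta\lesssim1$.
\end{proof}

\subsection{A block with many large singular values}

We excite the channels in a thin layer and show that a fixed part of the response lies outside a wider layer.

\begin{proposition}\label{prop:sv}
Let $\BX_h$ be of type (a)--(e). There is a $\theta\in(0,\frac1{16}]$, independent of $h$, such that for small $h$ the sets
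\[
\tau^\circ:=\{i:\omega_i\not\subset\Sigma_{3\theta}\},\qquad \sigma^\circ:=\{i:\omega_i\cap\Sigma_\theta\ne\emptyset\}
\]
satisfy $\dist(\omega_{\tau^\circ},\omega_{\sigma^\circ})\ge\theta$ and
\[
\sv_m\bigl(\BA^{-1}|_{\tau^\circ\times\sigma^\circ}\bigr)\gtrsim h^{-1}.
\]
\end{proposition}

\begin{proof}
Let $4C_\omega h\le\theta\le\frac1{16}$. This implies the bound on the distance. Until $\theta$ is fixed, all constants are independent of it.

\textbf{Step 1:} (the right-hand sides) Put $t:=\lfloor\theta/h\rfloor$ and $\BL:=t^{-1}\sum_{j=0}^{t-1}\Lambda_j$. Lemma~\ref{lem:channels} and \eqref{eq:basis} give
\begin{equation}\label{eq:L}
\BL\BW=\BI,\qquad \norm{\BL\BG^{-1/2}}_2\lesssim1,\qquad \norm{\BL\Bu}_2^2\lesssim\frac1{th}\norm{\BE_\Bu}_\Omega^2\lesssim\frac h\theta\norm{\Bu}_2^2 .
\end{equation}
The vectors $\Bb:=\BL^*\By$, $\By\in\C^m$, form an $m$-dimensional space and vanish outside $\sigma^\circ$. Let $\Bu:=\BA^{-1}\Bb$. Assumption~\ref{as:stab} and \eqref{eq:L} imply $\norm{\BE_\Bu}_{\curl,\Omega}\lesssim\norm{\By}_2$.

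\textbf{Step 2:} (the response leaves the layer) We have
\[
a(\BE_\Bu,\BE_{\BW\By})=(\BW\By)^*\BA\Bu=\By^*\BW^*\BL^*\By=\norm{\By}_2^2 .
\]
Split the integrals into the parts over $\Sigma_{4\theta}$ and over $D':=\{|x_3|>4\theta\}$. Lemma~\ref{lem:channels}(iv) yields
\[
\norm{\By}_2^2\le C\theta^{1/2}\norm{\By}_2^2+C\norm{\By}_2\norm{\BE_\Bu}_{\curl,D'} .
\]
We now fix $\theta$ with $C\theta^{1/2}\le\frac12$ and obtain $\norm{\By}_2\lesssim\norm{\BE_\Bu}_{\curl,D'}$.

\textbf{Step 3:} (passage to coefficients) The field $\BE_\Bu$ is discrete $\CL$-harmonic on $D:=\{|x_3|>3\theta\}$, and $\CI_T\subset\tau^\circ$ for every element $T$ meeting $D$. Hence \eqref{eq:L}, Step~2, Lemma~\ref{lem:cacc}, and \eqref{eq:basis} give
\[
h^{-1/2}\norm{\Bb}_2\lesssim\norm{\By}_2\lesssim\norm{\BE_\Bu}_D\lesssim h^{1/2}\norm{(\BA^{-1}\Bb)|_{\tau^\circ}}_2 .
\]
The max-min characterization of singular values completes the proof.
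\end{proof}

\subsection{Low-dimensional approximation for N\'ed\'elec's second family}

In this subsection, $\Omega$ and $\BX_h$ are as in Theorem~\ref{th:cubes}. We follow the strategy of \cite{FMP22,Ma26} and iterate a Helmholtz decomposition and the Caccioppoli inequality on nested boxes. The difference is the term containing $R/h$ in the next lemma.

\begin{lemma}[local discrete Helmholtz decomposition]\label{lem:helmholtz}
Let $D=I_1\times I_2\times I_3\subset\Omega$ be a box composed of mesh cubes, with side lengths at most $R$, and let $0<H\le R$. There is a subspace $\BY\subset\BX_h$ with
\[
\operatorname{codim}\BY\lesssim(R/H)^3+(R/H)^2\,R/h
\]
such that each $\BE\in\BY$ can be written on $D$ as $\BE=\nabla\phi+\Bz$ with
\[
\norm{\phi}_D\le H\norm{\BE}_D,\qquad \norm{\Bz}_D\le H\norm{\nabla\times\BE}_D .
\]
Here $\phi$ is continuous, elementwise in $\mathcal Q_p$, and zero on $\partial D\cap\partial\Omega$.
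\end{lemma}

\begin{proof}
For $k=1,2,3$, let $Z_k$ be the space of all piecewise polynomials of degree at most $p$ on $I_k$. Let $U_k\subset Z_k$ consist of the continuous ones that vanish at those endpoints of $I_k$ which correspond to faces of $\Omega$. The first component of $\BE|_D$ lies in $Z_1\otimes U_2\otimes U_3$, and the other components lie in the analogous spaces.

The singular value decomposition of $d/dx:U_k\to Z_k$ gives real $L^2$-orthonormal bases $(u^k_i)_{0\le i<\dim U_k}$ and $(z^k_i)_{0\le i<\dim Z_k}$ with $(u_i^k)'=\mu_i^kz_i^k$ and $0\le\mu_0^k\le\mu_1^k\le\dots$. Comparison with the Neumann eigenvalues of $I_k$ shows $\mu_i^k\ge\pi i/R$. We call the $O(R/h)$ indices $i\ge\dim U_k$ \emph{extra} and set $u_i^k:=0$, $\mu_i^k:=0$ for them. On $D$,
\[
\BE=\sum_\alpha\bigl(c_{\alpha,1}\,z^1_{\alpha_1}u^2_{\alpha_2}u^3_{\alpha_3},\ c_{\alpha,2}\,u^1_{\alpha_1}z^2_{\alpha_2}u^3_{\alpha_3},\ c_{\alpha,3}\,u^1_{\alpha_1}u^2_{\alpha_2}z^3_{\alpha_3}\bigr).
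\]
The sum runs over the triples $\alpha$ with at most one extra index, and the coefficients of vanishing products are taken to be zero. With $\mu_\alpha:=(\mu^1_{\alpha_1},\mu^2_{\alpha_2},\mu^3_{\alpha_3})$, differentiation and orthonormality give
\begin{equation}\label{eq:diag}
\norm{\BE}_D^2=\sum_\alpha|c_\alpha|^2,\qquad \norm{\nabla\times\BE}_D^2=\sum_\alpha|\mu_\alpha\times c_\alpha|^2 .
\end{equation}
If $\alpha$ has an extra index, then $\mu_\alpha\cdot c_\alpha=0$.

Define $\BY$ by requiring $c_\alpha=0$ whenever $|\mu_\alpha|<1/H$. There are $O((R/H)^3)$ such triples without an extra index and $O((R/H)^2R/h)$ with one. For $\BE\in\BY$, set
\[
\phi:=\sum_{|\mu_\alpha|\ge1/H}\frac{\mu_\alpha\cdot c_\alpha}{|\mu_\alpha|^2}\,u^1_{\alpha_1}u^2_{\alpha_2}u^3_{\alpha_3}.
\]
The coefficient vectors of $\Bz:=\BE-\nabla\phi$ are the components of $c_\alpha$ orthogonal to $\mu_\alpha$. Their lengths are $|\mu_\alpha\times c_\alpha|/|\mu_\alpha|$, so both estimates follow from \eqref{eq:diag}.
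\end{proof}

\begin{remark}\label{rem:real}
For $D=\Omega$, \eqref{eq:diag} shows that the nonzero discrete curl-curl eigenvalues are the numbers $|\mu_\alpha|^2$. For fixed $i$, the value $\mu_i^k$ tends to the Dirichlet frequency $\pi(i+1)/|I_k|$ as $h\to0$. In view of $\mu_i^k\ge\pi i/R$, the discrete eigenvalues can accumulate only at Maxwell eigenvalues of the box. In the setting of Theorem~\ref{th:cubes}, Assumption~\ref{as:stab} therefore also holds for small $h$ if $\kappa>0$ is not an eigenvalue.
\end{remark}

\begin{lemma}[approximation of a block]\label{lem:block}
For every admissible pair $(\tau,\sigma)$ and every integer $k\ge0$, the block $\BA^{-1}|_{\tau\times\sigma}$ is within $Ce^{-k}\norm{\BA^{-1}}_2$, in the spectral norm, of a matrix of rank at most $Ck^3/h$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. Since $\BA=\BA^T$, we may assume $\diam K_\tau\le\eta d$ with $d:=\dist(K_\tau,K_\sigma)\le\diam\Omega$. Put $\delta:=d/(6k)$. If $\delta<4C_\omega h$, then $|\tau|\lesssim(d/h)^3\lesssim k^3$, and the block itself has the required rank. We thus assume $\delta\ge4C_\omega h$, which implies $k\lesssim1/h$.

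Let $K^t$ be the open cube obtained by moving each face of $K_\tau$ outwards by $t$. The cube $K^{3k\delta}=K^{d/2}$ is disjoint from $K_\sigma$, and its side length is at most $R:=(1+\eta)d$. If $\Bb$ vanishes outside $\sigma$, then $\BE:=\BE_{\BA^{-1}\Bb}$ is discrete $\CL$-harmonic on $K^{3k\delta}$.

\textbf{Step 1:} (single step) Let $t\in\{0,3\delta,\dots,3(k-1)\delta\}$. The mesh cubes meeting $K^{t+\delta}$ form a box $D\subset K^{t+2\delta}$. Suppose that $\BE$ lies in the space $\BY$ of Lemma~\ref{lem:helmholtz} for $D$ and some $H\le\delta$, and write $\BE=\nabla\phi+\Bz$.

Choose $\chi:\R^3\to[0,1]$ with Lipschitz constant $1/\delta$ that equals $1$ on $K^t$ and vanishes outside $K^{t+\delta}$. Let $v\in H_0^1(D)$ be the piecewise $\mathcal Q_p$ Lagrange interpolant of $\chi\phi$. After extension by zero, $\nabla v\in\BX_h$. Hence $a(\BE,\nabla v)=0$, and $\kappa\ne0$ gives $\skp{\BE,\nabla v}_D=0$.

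On an element $T$, the difference $\chi\nabla\phi-\nabla v$ does not change if a constant is subtracted from $\chi$. We may therefore replace $\chi$ there by a function of size $O(h/\delta)$, and inverse estimates give $\norm{\chi\nabla\phi-\nabla v}_T\lesssim\delta^{-1}\norm{\phi}_T$. Together with Lemma~\ref{lem:cacc}, this yields
\begin{align*}
\norm{\BE}_{K^t}^2\le\skp{\BE,\chi\BE}_D&=\skp{\BE,\chi\Bz}_D+\skp{\BE,\chi\nabla\phi-\nabla v}_D\\
&\lesssim H\norm{\BE}_D\bigl(\norm{\nabla\times\BE}_D+\delta^{-1}\norm{\BE}_D\bigr)\lesssim\frac H\delta\norm{\BE}^2_{K^{t+3\delta}} .
\end{align*}
We take $H:=c\delta$ with a constant $c$ so small that $\norm{\BE}_{K^t}\le e^{-1}\norm{\BE}_{K^{t+3\delta}}$. The codimension of $\BY$ is then $O(k^3+k^2/h)=O(k^2/h)$.

\textbf{Step 2:} (iteration) Requiring $\BE\in\BY$ for all $k$ values of $t$ imposes $O(k^3/h)$ linear conditions on $\Bb$. Under these conditions, \eqref{eq:basis} and Step~1 give
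\[
\norm{(\BA^{-1}\Bb)|_\tau}_2\lesssim h^{-1/2}\norm{\BE}_{K^0}\le h^{-1/2}e^{-k}\norm{\BE}_\Omega\lesssim e^{-k}\norm{\BA^{-1}}_2\norm{\Bb}_2 .
\]
The approximation is the product of $\BA^{-1}|_{\tau\times\sigma}$ and the orthogonal projection onto the orthogonal complement of this space of vectors $\Bb$.
\end{proof}

\section{Proof of the main results}\label{sec:proof}

The block in Proposition~\ref{prop:sv} need not belong to $P$. We therefore isolate a rank property that all $\CH$-matrices share.

\begin{definition}[slab rank]
Let $\varrho\ge1$. A matrix $\BB\in\C^{N\times N}$ has \emph{slab rank at most $\varrho$} if
\[
\rank\BB|_{\tau\times\sigma}\le\varrho\,\delta^{-2}
\]
whenever $\delta\in(0,1]$, $\dist(\omega_\tau,\omega_\sigma)\ge\delta$, and each of the sets $\omega_\tau$, $\omega_\sigma$ lies in a horizontal slab of thickness $\delta$.
\end{definition}

\begin{lemma}\label{lem:slab}
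If $r\ge n_{\rm leaf}$, then every $\BB\in\CH(P,r)$ has slab rank at most $C\,C_P\,r$.
\end{lemma}

\begin{proof}
Let $\tau,\sigma,\delta$ be as in the definition. The matrix $\BB$ has rank at most $r$ on every block of $P$, since inadmissible blocks of $P$ have at most $n_{\rm leaf}$ rows or columns. It suffices to show that $O(C_P\delta^{-2})$ blocks of $P$ meet $\tau\times\sigma$. Put
\[
d_0:=\frac{\eta\,\delta}{\sqrt3\,(1+2\eta)},
\]
and call a cluster $\rho$ \emph{large} if it meets $\tau\cup\sigma$ and $\diam\omega_\rho>d_0$.

\textbf{Step 1:} (reduction to large clusters) Consider a block of $P$, other than the root, that meets $\tau\times\sigma$. Its father $\rho\times\rho'$ is inadmissible and also meets $\tau\times\sigma$. Suppose that neither $\rho$ nor $\rho'$ is large. Then $\omega_\rho$ and $\omega_{\rho'}$ lie in cubes of diameter $\sqrt3d_0$, whose distance is at least $\delta-2\sqrt3d_0=\sqrt3d_0/\eta$. This makes the father admissible, a contradiction. A cluster occurs in at most $2C_{\rm sp}$ fathers, each with four sons. Hence the number of blocks in question is at most $1+8C_{\rm sp}N_{\rm large}$, where $N_{\rm large}$ is the number of large clusters.

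\textbf{Step 2:} (counting on one level) Let $d_0\le d\lesssim1$. The set $\omega_\tau\cup\omega_\sigma$ can be covered by $O(d^{-2})$ sets of diameter at most $d/\eta$. Consider two clusters $\rho,\rho'$ on the same level whose supports have diameter greater than $d$ and meet the same covering set. They satisfy
\[
\min\{\diam\omega_\rho,\diam\omega_{\rho'}\}>d\ge\eta\dist(\omega_\rho,\omega_{\rho'}),
\]
and so does each pair of their ancestors. None of these pairs is admissible, so $\rho\times\rho'$ belongs to the block cluster tree. Each covering set is therefore met by the supports of at most $C_{\rm sp}$ such clusters. Consequently, each level has $O(C_{\rm sp}d^{-2})$ large clusters with $\diam\omega_\rho>d$.

\textbf{Step 3:} (summing over the levels) For an arbitrary tree, $d=d_0$ gives $N_{\rm large}\lesssim C_{\rm sp}(1+\depth\TI)\delta^{-2}$. In a geometric tree, large clusters occur only on levels with $2^{-\ell/3}\gtrsim\delta$. On such a level we can take $d\sim2^{-\ell/3}$, and summing the geometric series gives $N_{\rm large}\lesssim C_{\rm sp}\delta^{-2}$.
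\end{proof}

The upper bounds in Theorems~\ref{th:rank} and \ref{th:precond} rest on the familiar separator argument.

\begin{lemma}\label{lem:separator}
Let $\mathcal J\subset\CI$ with $\diam\omega_{\mathcal J}\le R$, and suppose that the principal submatrix $\BA_{\mathcal J}$ is invertible. Then $\BA_{\mathcal J}^{-1}$, extended by zeros, has rank $O((R/h)^2)$ on every admissible block.
\end{lemma}

\begin{proof}
For an admissible pair $(\tau,\sigma)$, some plane strictly separates $K_\tau$ from $K_\sigma$. Let $\BD$ be the diagonal matrix indexed by $\mathcal J$ whose entry is $1$ if $\xi_i$ is on the side of $K_\tau$ and $0$ otherwise. On $(\tau\cap\mathcal J)\times(\sigma\cap\mathcal J)$, the matrix $\BA_{\mathcal J}^{-1}$ agrees with
\[
\BD\BA_{\mathcal J}^{-1}-\BA_{\mathcal J}^{-1}\BD=\BA_{\mathcal J}^{-1}(\BA_{\mathcal J}\BD-\BD\BA_{\mathcal J})\BA_{\mathcal J}^{-1}.
\]
Row $i$ of the middle factor vanishes unless $\xi_i$ is within $2C_\omega h$ of the plane. There are $O((R/h)^2)$ such indices in $\mathcal J$.
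\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rank}]
Take $\theta,\tau^\circ,\sigma^\circ$ from Proposition~\ref{prop:sv}. Group the indices of $\tau^\circ$ and $\sigma^\circ$ according to the height of $\xi_i$, using intervals of length $\theta/2$. Since $4C_\omega h\le\theta$, this splits both sets into $O(1)$ parts, each supported in a slab of thickness $\theta$. Lemma~\ref{lem:slab} gives $\rank\BB|_{\tau^\circ\times\sigma^\circ}\lesssim C_Pr$ for $\BB\in\CH(P,r)$. For sufficiently small $c_1$, this rank is less than $m$. By Proposition~\ref{prop:sv} and \eqref{eq:norms},
\[
\norm{\BA^{-1}-\BB}_2\ge\norm{(\BA^{-1}-\BB)|_{\tau^\circ\times\sigma^\circ}}_2\ge\sv_m(\BA^{-1}|_{\tau^\circ\times\sigma^\circ})\gtrsim h^{-1}\gtrsim\norm{\BA^{-1}}_2 .
\]
This is (i). Part (ii) is Lemma~\ref{lem:separator} with $\mathcal J=\CI$.
\end{proof}

For the preconditioning bound, we use the channels at all length scales simultaneously.

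\begin{proposition}\label{prop:trace}
Let $\BX_h$ be of type (a)--(e), let $h$ be sufficiently small, and let $\BB$ be Hermitian positive definite with slab rank at most $\varrho$. Then
\[
\cond(\BB\BG)\gtrsim\frac{m/\varrho}{\ln(2+m/\varrho)} .
\]
\end{proposition}

\begin{proof}
Let $\beta$ and $\gamma$ be the smallest and largest eigenvalues of $\BG^{1/2}\BB\BG^{1/2}$, so that $\cond(\BB\BG)=\gamma/\beta$. Define
\[
\BB_{j,l}:=\Lambda_j\BB\Lambda_l^*\in\C^{m\times m}\quad(|j|,|l|\le2n),\qquad \overline\Lambda:=\frac1n\sum_{j=0}^{n-1}\Lambda_j .
\]
We estimate the trace of $\overline\Lambda\BB\overline\Lambda^*$ from both sides.

\textbf{Step 1:} (lower bound) Since $\overline\Lambda\BW=\BI$, Lemma~\ref{lem:channels}(iv) gives
\[
\norm{\By}_2=\norm{\BW^*\overline\Lambda^*\By}_2\lesssim\norm{\BG^{-1/2}\overline\Lambda^*\By}_2\qquad\text{for all }\By\in\C^m .
\]
Hence $\By^*\overline\Lambda\BB\overline\Lambda^*\By\gtrsim\beta\norm{\By}_2^2$, and
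\begin{equation}\label{eq:tracelow}
\tr(\overline\Lambda\BB\overline\Lambda^*)\gtrsim\beta m .
\end{equation}

\textbf{Step 2:} (ranks) We claim that
\begin{equation}\label{eq:ranks}
\rank\BB_{j,l}\lesssim\varrho\,n^2|j-l|^{-2}\qquad\text{for }j\ne l .
\end{equation}
If $|j-l|\ge2+4C_\omega$, the definition of slab rank applies to the sets $\tau_j,\tau_l$ of Lemma~\ref{lem:channels}(i) with $\delta=h|j-l|/2$. Otherwise, \eqref{eq:ranks} follows from $m\le n^2$ and $\varrho\ge1$.

\textbf{Step 3:} (singular values) We claim that
\begin{equation}\label{eq:svs}
\sv_i(\BB_{j,l})\lesssim\gamma\,(\varrho/i)^{1/2}\qquad\text{for }0\le j,l<n,\quad1\le i\le m .
\end{equation}
By symmetry, let $j\ge l$. For every integer $1\le t\le n$,
\[
\BB_{j,l}=(\Lambda_j-\Lambda_{j+t})\BB(\Lambda_l-\Lambda_{l-t})^*+\bigl(\BB_{j+t,l}+\BB_{j,l-t}-\BB_{j+t,l-t}\bigr).
\]
By Lemma~\ref{lem:channels}(ii), the first term has norm $O(\gamma t/n)$. In each of the other three terms, the indices differ by at least $t$. By \eqref{eq:ranks}, their sum has rank at most $C_1\varrho n^2/t^2$ with some $C_1\ge1$. Thus
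\[
\sv_i(\BB_{j,l})\lesssim\gamma t/n\qquad\text{if } t>t_i:=n(C_1\varrho/i)^{1/2}.
\]
If $C_1\varrho<i\le m$, then $1\le t_i<n$. The choice $t:=\lfloor t_i\rfloor+1\le\min\{n,2t_i\}$ proves \eqref{eq:svs}. If $i\le C_1\varrho$, then \eqref{eq:svs} follows from $\norm{\BB_{j,l}}_2\lesssim\gamma$, which is again Lemma~\ref{lem:channels}(ii).

\textbf{Step 4:} (upper bound) Put $\mu:=(m/\varrho)^{1/2}\le n$. Summing \eqref{eq:svs} over the nonzero singular values and using \eqref{eq:ranks}, we find
\[
|\tr\BB_{j,l}|\lesssim\gamma\,(\varrho\rank\BB_{j,l})^{1/2}\lesssim\gamma\varrho\min\Bigl\{\mu,\frac n{|j-l|}\Bigr\},
\]
where the minimum is $\mu$ for $j=l$. Therefore
\[
\tr(\overline\Lambda\BB\overline\Lambda^*)=\frac1{n^2}\sum_{j,l=0}^{n-1}\tr\BB_{j,l}\lesssim\gamma\varrho\Bigl(\frac\mu n+\int_0^1\min\{\mu,1/u\}\,du\Bigr)\lesssim\gamma\varrho\ln(2+m/\varrho).
\]
Comparison with \eqref{eq:tracelow} gives the assertion.
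\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:precond}]
For $\kappa<0$, the matrices $\BA$ and $\BG$ are spectrally equivalent. Part (i) follows from Lemma~\ref{lem:slab}, Proposition~\ref{prop:trace}, and $m\sim N^{s/3}$.

For (ii), let $h\le H\le1$ and let $\chi_\nu$ be the trilinear hat functions of the grid $H\Z^3$. Put
\[
\mathcal J_\nu:=\{i:\chi_\nu(\xi_i)>0\},\qquad \BB:=\sum_\nu\BA_{\mathcal J_\nu}^{-1},
\]
with each inverse extended by zeros. Every element lies in $O(1)$ of the sets $\omega_{\mathcal J_\nu}$. By Lemma~\ref{lem:cutoff}, the splitting $\BE=\sum_\nu M_{\chi_\nu}\BE$ satisfies
\[
\sum_\nu\norm{M_{\chi_\nu}\BE}_{\curl,\Omega}^2\lesssim H^{-2}\norm{\BE}_{\curl,\Omega}^2 .
\]
By additive Schwarz theory \cite[Chap.~2]{TW05}, such a splitting implies $\lambda_{\min}(\BB\BA)\gtrsim H^2$, and finite overlap implies $\lambda_{\max}(\BB\BA)\lesssim1$. Hence $\cond(\BB\BA)\lesssim H^{-2}$.

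Let $(\tau,\sigma)$ be admissible with $\BB|_{\tau\times\sigma}\ne0$. Then $\dist(\omega_\tau,\omega_\sigma)\lesssim H$, so one of the two supports has diameter $O(H)$. Only $O(1)$ summands of $\BB$ contribute to the block, and Lemma~\ref{lem:separator} bounds its rank by $C_2(H/h)^2$. If $r\ge C_2$, we choose $H:=\min\{1,h(r/C_2)^{1/2}\}$. If $r<C_2$, we take $\BB=\BI$ instead and use \eqref{eq:norms}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cubes}]
With the constant $C$ of Lemma~\ref{lem:block}, put $k:=\lfloor(rh/C)^{1/3}\rfloor$. Define $\BB$ by that lemma on the admissible blocks of $P$, and let it equal $\BA^{-1}$ on the other blocks. The clusters of one level are disjoint, and each is the row or column cluster of at most $C_{\rm sp}$ blocks. By the Cauchy--Schwarz inequality, the part of $\BA^{-1}-\BB$ on the blocks of one level has norm $O(C_{\rm sp}e^{-k}\norm{\BA^{-1}}_2)$. Summation over the levels completes the proof.
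\end{proof}

Proposition~\ref{prop:trace} is not restricted to $\CH$-matrices. It also covers additive multilevel preconditioners in the style of \cite{BPX90}, regardless of how the local coarse functions are chosen.

\begin{corollary}[additive multilevel preconditioners]
In the setting of Theorem~\ref{th:precond}, let
\[
\BB=\sum_{\ell\ge0}\sum_\nu\mathbf q_{\ell\nu}\mathbf q_{\ell\nu}^*
\]
be a finite sum that is positive definite. Suppose that $\BE_{\mathbf q_{\ell\nu}}$ is supported in a ball of radius $\sim2^{-\ell}$, and that the balls of each level have uniformly bounded overlap. Then $\cond(\BB\BA)\gtrsim N^{s/3}/\ln N$.
\end{corollary}

\begin{proof}
Let $\tau,\sigma,\delta$ be as in the definition of slab rank. A summand contributes to $\BB|_{\tau\times\sigma}$ only if its ball meets both $\omega_\tau$ and $\omega_\sigma$, which requires $2^{-\ell}\gtrsim\delta$. By a volume comparison, $O(4^\ell)$ balls of such a level meet $\omega_\tau$. Hence $\rank\BB|_{\tau\times\sigma}\lesssim\delta^{-2}$, and Proposition~\ref{prop:trace} applies with $\varrho\sim1$.
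\end{proof}

\begin{thebibliography}{BFGP99}

\bibitem[BH03]{BH03} M.~Bebendorf and W.~Hackbusch, \emph{Existence of $\CH$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math. 95 (2003), 1--28.

\bibitem[BO09]{BO09} M.~Bebendorf and J.~Ostrowski, \emph{Parallel hierarchical matrix preconditioners for the curl-curl operator}, J. Comput. Math. 27 (2009), 624--641.

\bibitem[BFGP99]{BFGP99} D.~Boffi, P.~Fernandes, L.~Gastaldi, and I.~Perugia, \emph{Computational models of electromagnetic resonators: analysis of edge element approximation}, SIAM J. Numer. Anal. 36 (1999), 1264--1290.

\bibitem[BGGN22]{BGGN} D.~Boffi, S.~Gong, J.~Guzm\'an, and M.~Neilan, \emph{Convergence of Lagrange finite element methods for Maxwell eigenvalue problem in 3D}, arXiv:2204.10876.

\bibitem[BPX90]{BPX90} J.~H. Bramble, J.~E. Pasciak, and J.~Xu, \emph{Parallel multilevel preconditioners}, Math. Comp. 55 (1990), 1--22.

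\bibitem[CD03]{CD03} M.~Costabel and M.~Dauge, \emph{Computation of resonance frequencies for Maxwell equations in non-smooth domains}, in: Topics in Computational Wave Propagation, Lect. Notes Comput. Sci. Eng. 31, Springer, 2003, 125--161.

\bibitem[CD07]{CD07} G.~Cohen and M.~Durufl\'e, \emph{Non spurious spectral-like element methods for Maxwell's equations}, J. Comput. Math. 25 (2007), 282--304.

\bibitem[dBH83]{dBH83} C.~de Boor and K.~H\"ollig, \emph{Approximation order from bivariate $C^1$-cubics: a counterexample}, Proc. Amer. Math. Soc. 87 (1983), 649--655.

\bibitem[dBHR93]{dBHR93} C.~de Boor, K.~H\"ollig, and S.~Riemenschneider, \emph{Box Splines}, Springer, 1993.

\bibitem[EZ18]{EZ18} B.~Engquist and H.~Zhao, \emph{Approximate separability of the Green's function of the Helmholtz equation in the high frequency limit}, Comm. Pure Appl. Math. 71 (2018), 2220--2274.

\bibitem[FMP15]{FMP15} M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{$\CH$-matrix approximability of the inverses of FEM matrices}, Numer. Math. 131 (2015), 615--642.

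\bibitem[FMP22]{FMP22} M.~Faustmann, J.~M. Melenk, and M.~Parvizi, \emph{$\CH$-matrix approximability of inverses of FEM matrices for the time-harmonic Maxwell equations}, Adv. Comput. Math. 48 (2022); arXiv:2103.14981.

\bibitem[Hac15]{Hac15} W.~Hackbusch, \emph{Hierarchical Matrices: Algorithms and Analysis}, Springer, 2015.

\bibitem[HMP26]{HMP26} M.~Hauck, C.~Ma, and D.~Peterseim, \emph{Local approximation of $A$-harmonic functions and the super-localization conjecture}, arXiv:2610.25230.

\bibitem[Ma26]{Ma26} C.~Ma, \emph{A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs}, Found. Comput. Math. 26 (2026), 1699--1758.

\bibitem[MZ25]{MZ25} C.~Ma and Y.~Zhang, \emph{Multiscale model reduction and two-level Schwarz preconditioner for $H(\curl)$ elliptic problems}, arXiv:2506.07381.

\bibitem[N\'ed86]{Ned86} J.-C. N\'ed\'elec, \emph{A new family of mixed finite elements in $\R^3$}, Numer. Math. 50 (1986), 57--81.

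\bibitem[TW05]{TW05} A.~Toselli and O.~Widlund, \emph{Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.

\end{thebibliography}

\end{document}
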